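# Structured Multiarmed Bandit Problems and the Price of the Greedy Policy

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider Bayesian multiarmed bandit problems in which all arms depend on a common unknown parameter, and we ask how much is lost by never exploring. Suppose that the parameter has dimension $d$, that the likelihoods are smooth, and that each arm used by the greedy policy identifies the parameter. We show that the cumulative Bayes risk of the greedy policy is at most $O(d\kappa\log 2\kappa)$ times that of an optimal policy, where $\kappa$ compares the most and the least information that an arm provides. The bound has no additive term. It holds for every prior, reward function, number of arms, and horizon or discount factor, and it is tight in both $d$ and $\kappa$. The proof rests on a relaxation of Blackwell's comparison of experiments, which we show is also necessary in finite models. When the parameter takes finitely many values, we characterize the observation models that admit such a guarantee, with no regularity assumptions. As an application, the unmodified greedy policy is optimal within a horizon-independent factor in linear contextual bandits with diverse contexts.**

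***Index Terms*—Bayes risk, comparison of experiments, greedy policy, multiarmed bandit.**

## I. Introduction

A decision-maker in a multiarmed bandit problem has two reasons to play an arm: the reward that it pays and the information that it provides. The greedy policy considers only the first. With independent arms, it can therefore settle on an inferior arm forever. It remains an important policy, because it needs no planning or tuning, and because it describes a sequence of self-interested users who share their observations.

Mersereau, Rusmevichientong, and Tsitsiklis [1] showed that correlation among the arms can make exploration unnecessary. In their model, each mean reward is an affine function of one unknown scalar, with a slope bounded away from zero. When the prior has a bounded density, a greedy policy has Bayes risk $O(\log T)$, regardless of the number of arms. They asked what happens under multivariate uncertainty and more general correlation structures.

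Their tightness proof contains a further observation. In their two-arm example, the arms are equally informative, and so the greedy policy is exactly optimal. This argument uses nothing about the prior or the rewards. Our thesis is that it has a robust form. If the arms are comparably informative, then the greedy policy is within a constant factor of optimal on every instance, whether the optimal risk is bounded, logarithmic, or polynomial in $T$.

Our formulation is as follows. An unknown parameter $Z\in\Theta$ is drawn from a known prior. Given $Z=z$, a play of arm $\ell\in\mathcal L$ has mean reward $\mu_\ell(z)$ and produces an observation with density $f_\ell(\cdot|z)$, independently of the past. The observation comprises all feedback, such as the realized reward and any covariates. The history $H_t$ lists the arms $J_1,\ldots,J_t$ and the observations $X_1,\ldots,X_t$. A policy $\Psi$ chooses $J_t$ as a possibly randomized function of $H_{t-1}$. All spaces are standard Borel and all functions are jointly measurable. We write $\Pr_z$ and $\mathsf E_z$ for probability and expectation given $Z=z$.

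Let $\Delta_\ell(z)=\sup_k\mu_k(z)-\mu_\ell(z)$ be the regret of arm $\ell$, assumed finite, and define

$$\mathrm{Risk}(T,\Psi)=\sum_{t=1}^T\mathsf E[\Delta_{J_t}(Z)],\qquad \mathrm{Risk}^*(T)=\inf_\Psi \mathrm{Risk}(T,\Psi).$$

The benchmark may use both the prior and the horizon. A policy is *greedy* if $J_t$ always minimizes $\mathsf E[\Delta_\ell(Z)|H_{t-1}]$. For integrable rewards, this means maximizing the posterior mean reward. When there are infinitely many arms, we assume that such a policy exists.

We seek bounds of the form

$$\mathrm{Risk}(T,\mathrm{Greedy})\le C\cdot\mathrm{Risk}^*(T),\qquad\forall\, T\ge1, \tag{1}$$

in which $C$ depends only on the observation model. Such a bound also covers discounted rewards, because for $0<\beta<1$,

$$\sum_{t\ge1}\beta^t\,\mathsf E[\Delta_{J_t}(Z)]=(1-\beta)\sum_{T\ge1}\beta^T\,\mathrm{Risk}(T,\Psi).$$

### A. Related Literature

Adaptive control without experimentation, under an identifiability condition, goes back at least to Mandl [2]. Following [1], regret bounds for greedy policies were obtained in dynamic pricing [3], in nonlinear one-parameter bandits [4], and in contextual bandits with diverse covariates [5], [6]. Harrison, Keskin, and Zeevi [7] show how an uninformative price defeats the greedy policy. Slivkins, Xu, and Zuo [8] characterize the finite reward structures in which its regret is sublinear. These results concern rates of growth or long-run behavior. They do not compare the greedy policy with the optimal policy for an arbitrary given prior.

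Comparisons of that kind are less common. Feldman [9] proves exact optimality of the greedy policy in a symmetric problem with two states. Singhvi, Zou, and Bhattacharjee [10] prove first-order optimality in a high-dimensional Gaussian model. For independent arms, Sellke and Valiant [11] show that Thompson sampling makes at most twice as many mistakes in expectation as any other policy, as conjectured in [12].

The closest work is that of Raghavan, Slivkins, Vaughan, and Wu [13]. They study linear contextual bandits with a Gaussian prior, Gaussian noise, and Gaussian perturbations of the contexts. They show that a batched greedy policy matches any other policy up to a factor polylogarithmic in $T$ and a small additive term. We borrow their idea of simulating the competing policy from the greedy policy's data. Their simulation is exact, and it relies on linear combinations of normal variables. Exact simulation is generally impossible. For example, finitely many nondegenerate Bernoulli observations have bounded likelihood ratios, so they cannot reproduce even one informative normal observation.

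Exact simulation is the order of Blackwell [14], whose large-sample version for two states is characterized through Rényi divergences in [15]. Le Cam [16] allows an error in total variation. This leads to an additive error in the risk, proportional to the largest possible loss, and so it does not give (1). We instead allow the simulator to abstain, and we measure its error multiplicatively. Our constructions also use two classical devices: generating artificial data from an estimated parameter [17], and estimating by a tournament of robust tests [18], [19].

### B. Contributions and Organization

Our contributions are 1) a criterion for (1) in general observation models, 2) the sharp order of the constant in smooth multivariate models, and 3) consequences for several models in the literature.

Section II introduces the criterion. Theorem 2.1 shows that it implies (1), and Theorem 2.2 gives a converse for finite models, with constants that do not depend on their size. Theorem 2.3 shows that when $\Theta$ is finite, a bound of the form (1) holds for all priors and rewards if and only if certain pairwise divergences are comparable across arms.

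Section III contains our main result, Theorem 3.1. In smooth models of dimension $d$, (1) holds with $C=O(d\kappa\log2\kappa)$, and this order cannot be improved.

Section IV treats the model of [1] under arbitrary priors. It also removes the batching, the Gaussian prior, the dependence on $T$, and the additive term from the comparison in [13], and it gives a static formula for the order of $\mathrm{Risk}^*(T)$.

## II. General Observation Models

Throughout, $\mathcal L_0\subseteq\mathcal L$ is a set containing every arm that the greedy policy may play. An *experiment* is a family of distributions indexed by $z\in\Theta$. The history of a policy over a fixed number of periods is an experiment.

*Definition 2.1:* Let $B\ge1$. An experiment $P$ *$B$-simulates* an experiment $Q$ if there is a randomized map $K$, not depending on $z$, with the following property. Given a sample from $P_z$, the map either abstains or outputs a point in the sample space of $Q$, and for every $z$ and every event $F$,

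$$\Pr\nolimits_z\{K\text{ abstains}\}\le\tfrac14,\qquad \Pr\nolimits_z\{K\text{ outputs a point of }F\}\le B\,Q_z(F). \tag{2}$$

Thus the simulator may fail, provided that it knows when it has failed. It may not inflate the probability of any event, however rare, by more than a factor of $B$.

*Definition 2.2:* Let $A$ be a positive integer. *Condition $\mathrm S(A,B)$* holds if, for every $s\ge1$, every policy $\Phi$ confined to $\mathcal L_0$, and every policy $\Psi$, the history of $\Phi$ over $As$ periods $B$-simulates the history of $\Psi$ over $s$ periods.

When $\Phi$ ranges over the continuations of one policy after different histories, we require $K$ to depend measurably on the history. This is automatic in finite models. In all of our other uses, $K$ does not depend on $\Phi$.

### A. A Sufficient Condition

*Theorem 2.1 (Near-Optimality of the Greedy Policy):* Under Condition $\mathrm S(A,B)$, for every prior, all mean rewards, and every $T\ge1$,

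$$\mathrm{Risk}(T,\mathrm{Greedy})\le\mathrm{Risk}(AT,\mathrm{Greedy})\le 8AB\cdot\mathrm{Risk}^*(T).$$

*Proof:* For a policy $\Psi$, let

$$v_t(\Psi)=\inf_a\mathsf E[\Delta_{a(H_t)}(Z)],$$

where $H_t$ is generated by $\Psi$ and $a$ ranges over randomized rules for choosing one arm in $\mathcal L$. This sequence is nonincreasing in $t$. Moreover, $\mathrm{Risk}(T,\Psi)\ge\sum_{t=0}^{T-1}v_t(\Psi)$, with equality for a greedy policy.

Let $\bar v_t$ be the supremum of $v_t(\Phi)$ over policies confined to $\mathcal L_0$. It is also nonincreasing. It suffices to prove that, for every $\Psi$,

$$\sum_{t=0}^{AT-1}\bar v_t\le 8AB\sum_{s=0}^{T-1}v_s(\Psi). \tag{3}$$

Write $v_s=v_s(\Psi)$. We have $\bar v_0=v_0$, and we may assume that this number is finite.

We first show that, for $t\ge0$ and $s\ge1$,

$$\bar v_{t+As}\le\tfrac14\bar v_t+Bv_s. \tag{4}$$

Fix a policy $\Phi$ confined to $\mathcal L_0$, a rule $a$ based on its first $t$ periods, and a rule $a^*$ based on the first $s$ periods of $\Psi$. Given $H_t$, the continuation of $\Phi$ is again a policy confined to $\mathcal L_0$. Apply its simulator to periods $t+1,\ldots,t+As$. If the simulator abstains, choose $a(H_t)$. If it outputs $h$, choose $a^*(h)$.

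Let $Q_z$ be the law of the $s$-period history of $\Psi$. Since regrets are nonnegative, (2) shows that the expected regret of this choice, given $Z=z$, $H_t$, and $a(H_t)$, is at most

$$\tfrac14\Delta_{a(H_t)}(z)+B\int\mathsf E[\Delta_{a^*(h)}(z)]\,Q_z(dh).$$

We take expectations, then the infimum over $a$ and $a^*$, and then the supremum over $\Phi$. This proves (4).

Let $t_k=A(2^k-1)$, and let $n$ be the smallest nonnegative integer with $2^n\ge T$. Define $U=\sum_{k=0}^n2^k\bar v_{t_k}$. Since $t_{k+1}-t_k=A2^k$ and $t_{n+1}\ge AT$, the left-hand side of (3) is at most $AU$. Using (4) with $t=t_k$ and $s=2^k$, we obtain

$$U\le v_0+\frac U2+2B\sum_{k=0}^{n-1}2^kv_{2^k}\le v_0+\frac U2+4B\sum_{s=1}^{T-1}v_s.$$

The last inequality holds because $v_s$ is nonincreasing and $2^k\le T-1$ for $k<n$. Hence $U\le8B\sum_{s<T}v_s$, which proves (3). ∎

The abstention probability in (2) need not decrease with $s$. A failed simulation leaves the previous decision in place, and the effect of failures decays faster than the blocks grow. We will therefore need only a constant-probability description of the competing policy's data.

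### B. A Converse

Let $\mathcal E$ be a family of experiments on $\Theta$. Consider all bandit problems with finitely many arms, each of which generates observations from some member of $\mathcal E$. The *price of the greedy policy*, denoted by $\Gamma(\mathcal E)$, is the smallest $C\in[1,\infty]$ for which (1) holds in all of these problems, for every prior, all mean rewards, and every way of breaking ties.

We say that $\mathcal E$ satisfies $\mathrm S(A,B)$ if the condition holds with $\mathcal L_0=\mathcal L=\mathcal E$. Assigning an experiment to several arms does not affect the condition, because the conditional law of the arm labels, given the experiments used and their outcomes, does not depend on $z$. Theorem 2.1 then gives $\Gamma(\mathcal E)\le8AB$.

*Theorem 2.2 (Necessity):* Suppose that $\Theta$, $\mathcal E$, and the observation spaces are finite. If $\Gamma=\Gamma(\mathcal E)<\infty$, then $\mathcal E$ satisfies $\mathrm S(\lceil4\Gamma\rceil,\Gamma+1)$. Consequently, the infimum of the feasible products $AB$ lies between $\Gamma/8$ and $10\Gamma^2$.

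*Proof:* Fix $s$, $\Phi$, and $\Psi$. Let $N=\lceil4\Gamma\rceil s$, and let $Q_z$ be the law of the $s$-period history of $\Psi$. The randomized maps $K$ on $N$-period histories form a compact convex set, and (2) is a finite list of affine inequalities in $K$.

Suppose that these inequalities are infeasible for $B=\Gamma+1$, and let $Z$ be uniform on $\Theta$. The separating hyperplane theorem gives nonnegative costs $w(z)$ for abstaining and $c(z,h)$ for outputting $h$, such that every $K$ has expected cost strictly greater than

$$\tfrac14\bar w+(\Gamma+1)\bar c,\qquad\text{where}\quad\bar w=\mathsf E[w(Z)],\quad\bar c=\mathsf E\Big[\sum_hc(Z,h)Q_Z(h)\Big]. \tag{5}$$

We construct a bandit problem in which an arm is a pair consisting of an experiment and a decision. The decisions are to abstain, to output some $h$, or to name a state. The first two have the costs given above. Naming a state costs zero if it is correct, and a large constant otherwise. The reward is the negative of the cost, so the costs are also the regrets.

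One policy follows the experiments of $\Psi$ for $s$ periods while abstaining, and outputs the resulting history thereafter. Its $N$-period risk is at most $s\bar w+N\bar c$. Another policy follows the experiments of $\Phi$ and makes myopic decisions. This policy is greedy, and its $N$-period risk is at least $Nv_N(\Phi)$. Therefore,

$$v_N(\Phi)\le\Gamma\left(\frac sN\bar w+\bar c\right)\le\tfrac14\bar w+\Gamma\bar c.$$

There are finitely many histories of length $N$. If the penalty is large enough, the myopic decision after $N$ periods names a state $z$ only when the posterior is concentrated at $z$. In that case, we replace it by an output drawn from $Q_z$, at an additional expected cost of at most $\bar c$. We obtain a map $K$ whose expected cost does not exceed (5), a contradiction. ∎

### C. The Case of Finitely Many Parameter Values

For $0<\alpha\le1/2$, define the divergence

$$\phi^\ell_\alpha(z,y)=1-\int f_\ell(x|z)^{1-\alpha}f_\ell(x|y)^\alpha\,dx,$$

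where $dx$ denotes the dominating measure. Let $\chi(\mathcal E)$ be the smallest $\chi\ge1$ such that

$$\phi^k_\alpha(z,y)\le\chi\,\phi^\ell_\alpha(z,y)$$

for all $k,\ell\in\mathcal E$, all $z,y\in\Theta$, and all $\alpha\in(0,1/2]$. We set $\chi(\mathcal E)=\infty$ if there is no such number. In the next result, $\mathcal E$ may be infinite and the densities may vanish.

*Theorem 2.3 (Characterization by Pairs of States):* For every $\Theta$ and $\mathcal E$, we have $\Gamma(\mathcal E)\ge\chi(\mathcal E)/44$. If $\Theta$ has $n\ge2$ elements, then

$$\Gamma(\mathcal E)\le c_0\,\chi(\mathcal E)\,n\ln n$$

for an absolute constant $c_0$. Furthermore, for every $n\ge 2$ there is a family with $\chi(\mathcal E)=1$ and $\Gamma(\mathcal E)\ge n-1$.

The proof is given in Appendix A. The lower bound uses only two-point priors. Thus, when $\Theta$ is finite, a uniform guarantee for two-point priors implies one for all priors. The last statement shows that pairwise comparisons do not give a bound independent of $|\Theta|$. For a continuum of parameters, we will use smoothness instead.

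## III. Multivariate Uncertainty With Smooth Likelihoods

We now let $\Theta\subseteq\Re^d$ have at least two elements, and we assume that the densities are positive.

*Assumption 3.1:* There are positive constants $\lambda$ and $\Lambda$ with the following properties.

a) For every $\ell\in\mathcal L_0$ and all $z,y\in\Theta$,

$$\int\Big(\sqrt{f_\ell(x|z)}-\sqrt{f_\ell(x|y)}\Big)^2dx\ge\lambda\|z-y\|^2.$$

b) For every $\ell\in\mathcal L$, there are functions $S_\ell(x,z)\in\Re^d$ and $M_\ell(x,z)\ge0$ such that, for all $x$, $z$, and $y$,

$$\ln\frac{f_\ell(x|y)}{f_\ell(x|z)}\ge S_\ell(x,z)'(y-z)-M_\ell(x,z)\|y-z\|^2. \tag{6}$$

When $X$ has density $f_\ell(\cdot|z)$, these functions satisfy

$$\mathsf E[S_\ell(X,z)]=0,\qquad\mathsf E\|S_\ell(X,z)\|^2\le\Lambda,\qquad\mathsf E[M_\ell(X,z)]\le\Lambda.$$

We define $\kappa=\Lambda/\lambda$. No condition is placed on the prior or on the functions $\mu_\ell$, which may be discontinuous and unbounded. The following theorem is our main result. Its proof is given in Section III-B.

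*Theorem 3.1:* There is an absolute constant $c_1$ such that, under Assumption 3.1, for every prior, all mean rewards, and every $T\ge1$,

$$\mathrm{Risk}(T,\mathrm{Greedy})\le c_1\,d\kappa\ln(2\kappa)\cdot\mathrm{Risk}^*(T).$$

This order cannot be improved. There is an absolute constant $c_2>0$ such that, for every $d\ge1$ and $\kappa\ge864$, some instance with four arms satisfies Assumption 3.1 with $\mathcal L_0=\mathcal L$ and has, for some $T$,

$$\mathrm{Risk}(T,\mathrm{Greedy})\ge c_2\,d\kappa\ln(2\kappa)\cdot\mathrm{Risk}^*(T)>0.$$

In this instance the rewards are observed, and the inequality holds however ties are broken.

### A. Discussion of Assumption 3.1 and Implications for Simulation

Part (a) is a uniform version of identifiability with nonsingular Fisher information. Part (b) is a one-sided Taylor bound. In a smooth family on a convex set, $S_\ell$ is the score and $M_\ell$ bounds the Hessian of the log-likelihood. The constant $\Lambda$ then bounds the trace of the Fisher information, so $\kappa$ is typically at least of order $d$.

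The integral in part (a) is at most the Kullback–Leibler divergence. Taking expectations in (6) therefore gives, for every arm,

$$\int\Big(\sqrt{f_\ell(x|z)}-\sqrt{f_\ell(x|y)}\Big)^2dx\le\Lambda\|z-y\|^2. \tag{7}$$

In particular, $\kappa\ge1$. Since the integral is at most 2, part (a) also forces $\Theta$ to be bounded. Section IV treats unbounded examples.

Part (a) is necessary in the following sense. Suppose that part (b) holds, and that the arms identify the parameter collectively: for each pair $z,y$, the inequality in (a) holds for *some* arm, with a fixed constant $\bar\lambda>0$. If the price $\Gamma$ is finite, then Theorem 2.3 with $\alpha=1/2$ shows that the inequality holds for *every* arm, with constant $\bar\lambda/(44\Gamma)$. Among such models, the price is therefore finite if and only if (a) holds for all arms.

We next show that part (b) turns an estimator into a simulator. For use in Section IV, we allow slightly more generality.

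*Lemma 3.2 (From Estimation to Simulation):* Suppose that Assumption 3.1(b) holds with $\|y-z\|^2$ replaced by $\omega(\|y-z\|)$, where either $\omega(r)=r^2$, or $\omega(r)=\min\{r^2,r\}$ and $\Lambda\ge1$. Suppose that for each $s\ge1$ there is an estimator $\hat Z$, based on $As$ periods, that either abstains or takes a value in $\Theta$. Suppose also that, for every $z$ and every policy confined to $\mathcal L_0$,

$$\Pr\nolimits_z\{\hat Z\text{ abstains}\}\le\tfrac18,\qquad\mathsf E_z\Big[e^{32\Lambda s\,\omega(\|\hat Z-z\|)};\ \hat Z\in\Theta\Big]\le e^2. \tag{8}$$

Then Condition $\mathrm S(A,21)$ holds.

*Proof:* Fix $\Psi$ and $s$. Let $Q_z$ be the law of the $s$-period history of $\Psi$, and let $\gamma=16\Lambda s$. We call a history $h=(\ell_1,x_1,\ldots,\ell_s,x_s)$ *typical for $y$* if

$$\Big\|\sum_{t=1}^sS_{\ell_t}(x_t,y)\Big\|^2\le\gamma\qquad\text{and}\qquad\sum_{t=1}^sM_{\ell_t}(x_t,y)\le\gamma.$$

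Under $Q_y$, the terms of the first sum are martingale differences. Both quantities therefore have expectation at most $\Lambda s$. By Markov's inequality, $h$ is typical for $y$ with $Q_y$-probability at least $7/8$.

The policy's own randomization cancels in the likelihood ratio. Also, $\sqrt\gamma\,r\le1+\gamma\omega(r)$ for either choice of $\omega$. Summing (6), we find that a history typical for $y$ satisfies

$$\frac{dQ_y}{dQ_z}(h)\le e^{1+2\gamma\omega(\|y-z\|)},\qquad\forall\, z\in\Theta. \tag{9}$$

The simulator computes $\hat Z$, draws $h$ from $Q_{\hat Z}$, and outputs $h$ if it is typical for $\hat Z$. In all other cases it abstains, which happens with probability at most $1/4$. By (8) and (9), its probability of outputting a point of $F$ is at most

$$\mathsf E_z\Big[e^{1+2\gamma\omega(\|\hat Z-z\|)};\ \hat Z\in\Theta\Big]\,Q_z(F)\le e^3Q_z(F)\le21\,Q_z(F).$$

∎

The next lemma supplies the estimator. Its proof appears in Appendix B.

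*Lemma 3.3:* Under Assumption 3.1, an estimator satisfying (8), with $\omega(r)=r^2$, exists for $A=\lceil1536\,d\kappa(9+\ln\kappa)\rceil$.

### B. Bayes Risk Bounds: Proof of Theorem 3.1

Lemmas 3.2 and 3.3 give Condition $\mathrm S(A,21)$. Theorem 2.1 then yields

$$\mathrm{Risk}(AT,\mathrm{Greedy})\le168\,A\cdot\mathrm{Risk}^*(T),$$

which implies the upper bound. In terms of average risk per period, the parameters $d$ and $\kappa$ enter only through a change of time scale.

For the lower bound, we construct an instance in which one bit determines the best arm, but the greedy policy's data reveal little about this bit until they can identify the whole parameter.

Let $r=\sqrt{216/\kappa}\le1/2$, and let $\mathcal N$ be a maximal $\sqrt r$-separated subset of the unit ball of $\Re^d$. A comparison of volumes gives $n:=|\mathcal N|\ge r^{-d/2}$. Let $Z$ be uniform on

$$\Theta=(\mathcal N+2e_1)\cup(\mathcal N-2e_1),$$

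where $e_1$ is a unit vector, and let $b(z)\in\{-1,1\}$ indicate the cluster containing $z$. The clusters are at distance at least 2, and $\Theta$ has diameter at most 6. Set $T=\lfloor r^{-2}\ln n\rfloor+1$ and $\epsilon=1/(400T)$.

The arms are the pairs $(a,i)\in\{-1,1\}\times\{0,1\}$. Given $Z=z$, arm $(a,i)$ produces the following independent random signs.

1) The reward, with mean $\epsilon\,(\mathbb 1\{a=b(z)\}-i/(4T))$.
2) One sign $\xi_y$ for each $y\in\Theta$, with mean $r$ if $y=z$ and mean zero otherwise.
3) If $i=1$, one additional sign, with mean $b(z)/2$.

We first verify Assumption 3.1. Relative to the uniform law, the signs in 2) have density $1+r\xi_z$. For $y\ne z$, these signs alone make the integral in part (a) at least $1-\sqrt{1-r^2}\ge r^2/2$. We can thus take $\lambda=r^2/72$.

For distinct points in the same cluster, the log-likelihood ratio is at most $\ln\frac{1+r}{1-r}\le3r\le3\|z-y\|^2$. For points in different clusters, it is at most $3r+\ln3+3\epsilon\le3\|z-y\|^2$. Part (b) therefore holds with $S_\ell=0$ and $M_\ell=\Lambda=3$, and $\Lambda/\lambda=\kappa$.

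Consider the policy that always uses $i=1$ and chooses $a$ by a majority vote of the signs in 3). By the Bhattacharyya bound, its error probability after $s$ observations is at most $\frac12(\sqrt3/2)^s$. Hence

$$0<\mathrm{Risk}^*(T)\le\epsilon\left(\frac14+\frac1{2-\sqrt3}\right)\le4\epsilon.$$

A greedy policy never uses $i=1$. After $t\le T-1$ periods, the density of the signs in 2), conditioned on $b(Z)=\pm1$, is

$$L_\pm=\frac1n\sum_{y:\,b(y)=\pm1}\ \prod_{\tau=1}^t(1+r\xi_y^\tau).$$

Under the uniform law, the products are independent, with mean one and second moment $(1+r^2)^t\le n$. Thus, under this law, $\mathsf E(L_+-L_-)^2\le2$. Any guess of $b(Z)$ based on these signs has error probability at least

$$\tfrac12\mathsf E\min\{L_+,L_-\}=\tfrac12-\tfrac14\mathsf E|L_+-L_-|\ge\tfrac12-\tfrac{\sqrt2}4>0.146.$$

The rewards can be coupled with independent fair signs so that they all agree with probability at least $1-T\epsilon$. The greedy policy therefore chooses the wrong $a$ with probability at least $0.146-1/400>1/7$ in each of the $T$ periods. It follows that

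$$\frac{\mathrm{Risk}(T,\mathrm{Greedy})}{\mathrm{Risk}^*(T)}\ge\frac T{28}\ge\frac{d\ln(1/r)}{56r^2}=\frac d{112}\cdot\frac\kappa{216}\ln\frac\kappa{216}.$$

Since $\kappa\ge864$, this is at least $c_2d\kappa\ln(2\kappa)$ for an absolute constant $c_2>0$. ∎

## IV. Applications

### A. The Scalar Linear Model

Consider the model of [1], in which arm $\ell$ pays $\eta_\ell+u_\ell Z+E_\ell$. Assume that $|u_\ell|\le\overline u$ for all arms, and that $|u_\ell|\ge\underline u>0$ for those arms that maximize $\eta_\ell+u_\ell y$ for some $y\in\Re$. We take the latter arms as $\mathcal L_0$. Let the error $E_\ell$ have mean zero and density $e^{-V_\ell}$, where $V_\ell$ is twice continuously differentiable, $V_\ell''\le L$, and $\mathsf E[V_\ell'(E_\ell)^2]\le L$.

*Corollary 4.1:* Suppose that one of the following holds.

a) For all $\ell$ and $\tau$, we have $\mathsf E[e^{\tau E_\ell}]\le e^{L\tau^2}$, as with normal errors.

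b) For all $\ell$ and $x\ge0$, we have $|V'_\ell|\le L$ and $\Pr(|E_\ell|\ge x)\le Le^{-x/L}$, as with logistic errors.

Then the greedy policy based on the posterior mean satisfies (1) for every prior on $\Re$ with a finite mean. The constant depends only on $\underline u$, $\overline u$, and $L$.

*Proof:* Take $\omega(r)=r^2$ in case (a) and $\omega(r)=\min\{r^2,r\}$ in case (b). We have

$$V_\ell(x+\delta)-V_\ell(x)-V'_\ell(x)\delta\le L\delta^2/2,$$

and in case (b) the left-hand side is also at most $2L|\delta|$. Thus (6) holds, in the form required by Lemma 3.2, with $S_\ell=u_\ell V_\ell'(E_\ell)$ and a constant $M_\ell$. The mean of $S_\ell$ is zero because $e^{-V_\ell}$ and its derivative are integrable. We fix a corresponding $\Lambda\ge1$.

Let $\hat Z=N^{-1}\sum_{t\le N}(X_t-\eta_{J_t})/u_{J_t}$. The errors in this average are martingale differences, which are sub-Gaussian in case (a) and subexponential in case (b). The Chernoff bound, applied as in [1, App. B], gives

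$$\Pr\nolimits_z\{|\hat Z-z|>r\}\le4e^{-cN\omega(r)}$$

under any policy confined to $\mathcal L_0$, where $c>0$ depends only on $\underline u$ and $L$. Integrating this bound gives $\mathsf E_z[e^{cN\omega(|\hat Z-z|)/2}]\le5$. Hence (8) holds with $A=\lceil64\Lambda/c\rceil$, and Theorem 2.1 applies. ∎

For these error distributions, the posterior-mean policy inherits the $O(\log T)$ risk bound of [1] when the prior has a bounded density. It also has the optimal order of risk when the prior is discrete, singular, or has an unbounded density.

### B. Contextual Bandits

In each period, a tuple of feature vectors $(w_1,\ldots,w_m)$ in $\Re^d$ is drawn from a fixed distribution, independently of $Z$ and the past. The decision-maker sees the tuple, selects one vector $w$, and receives $w'Z$ plus a standard normal error. Regret is measured against the best vector in each tuple. Let $w(y)$ be the vector that maximizes $w_i'y$, with ties broken by index.

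*Corollary 4.2:* Suppose that $\mathsf E[\max_i\|w_i\|^2]\le R^2$, and that for some $\lambda>0$ and every $y\in\Re^d$,

$$\mathsf E\big[w(y)w(y)';\ \|w(y)\|\le R\big]\succeq\lambda I. \tag{10}$$

Let $\kappa=R^2/\lambda$. For every prior on $\Re^d$ with a finite mean, the policy that selects $w(\mathsf E[Z|H_{t-1}])$ satisfies (1) with $C=O(d\kappa\log2\kappa)$.

The proof is given in Appendix C. Condition (10) is a diversity condition of the type used in [5], [6].

It holds, in particular, when each $w_i$ includes an independent $N(0,\sigma^2I)$ perturbation, as in [13]. To see this, take $R^2=4\mathsf E[\max_i\|w_i\|^2]$ and fix a unit vector $v$. Each of the events $\{\min_i|v'w_i|\le\sigma/(4m)\}$ and $\{\max_i\|w_i\|>R\}$ has probability at most $1/4$. Hence (10) holds with $\lambda=\sigma^2/(32m^2)$. The resulting factor does not depend on $T$ or on the prior. We do not claim an improvement over [13] in the dependence on $d$ and $m$.

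### C. A Static Formula for the Optimal Risk

For $\theta>0$, let $G(\theta)$ be the smallest expected regret of a single choice of arm, made after observing $Z$ with an independent $N(0,I/\theta)$ error. Let $G(0)=\inf_\ell\mathsf E[\Delta_\ell(Z)]$.

*Corollary 4.3:* Under Assumption 3.1, there is a constant $C$, depending only on $d$ and $\kappa$, such that

$$\frac1C\sum_{t=0}^{T-1}G(\lambda t)\le\mathrm{Risk}^*(T)\le\mathrm{Risk}(T,\mathrm{Greedy})\le C\sum_{t=0}^{T-1}G(\lambda t).$$

*Proof:* Add to $\mathcal L_0$ an arm that has the mean reward of an existing arm and whose observation is $N(z,I/\lambda)$. For this arm, the integral in Assumption 3.1(a) equals $2(1-e^{-\lambda\|z-y\|^2/8})$. This is at least $\lambda\|z-y\|^2/5$, because $\lambda\|z-y\|^2\le2$. The enlarged problem thus satisfies Assumption 3.1 with constants $\lambda/5$ and $\max\{\Lambda,d\lambda\}$.

The policy that always plays the new arm has $v_t=G(\lambda t)$. Using it as $\Psi$ in (3) gives the last inequality. Using $G(\lambda t)\le\bar v_t$ in (3), with $\Psi$ any policy for the original problem, gives the first. ∎

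Up to a constant factor, the value of the dynamic program therefore depends only on the prior, the mean rewards, and the scale $\lambda$.

## V. Discussion and Future Research

The success of the greedy policy in [1] does not require a scalar parameter, linear rewards, or a regular prior. It follows from the comparability of the information supplied by the arms. In smooth models, this property limits the benefit of optimal experimentation to a factor of order $d\kappa\log2\kappa$, and some instances attain that factor.

Our results have limitations. They concern Bayes risk under a correctly specified model, and they do not bound the regret at each value of $Z$. The absolute constants have not been optimized. Assumption 3.1(a) also excludes ordinary linear bandits with a full-dimensional parameter set in dimension two or more, since a single arm then reveals only one direction.

Two questions seem natural. The first is whether the quadratic gap in Theorem 2.2 can be closed by modifying Definition 2.2. The second is to characterize (1) when the rewards are fixed and only the prior varies. In that setting, an arm need not distinguish every pair of parameter values, and a weaker condition should suffice.

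## Appendix A: Proof of Theorem 2.3

For a history $h$, let $p_z(h)=\prod_tf_{\ell_t}(x_t|z)$. Fix $z\ne y$ and $\alpha\in(0,1/2]$, and let $R_t=p_y(H_t)/p_z(H_t)$. Under any policy, $\mathsf E_z[R_t]\le1$. Moreover, given the past and $J_t$, the conditional mean of $R_t^\alpha$ under $\Pr_z$ is $(1-\phi_\alpha^{J_t}(z,y))R_{t-1}^\alpha$.

If the divergences of all arms played lie between $\underline\phi$ and $\overline\phi$, it follows that

$$1-t\overline\phi\le\mathsf E_z[R_t^\alpha]\le e^{-t\underline\phi}. \tag{11}$$

The function $1-\alpha+\alpha R-R^\alpha$ is nonnegative for $R\ge0$. It is at least $1/2-1/e>1/8$ when $R\le e^{-1/\alpha}$. Markov's inequality thus gives

$$\Pr\nolimits_z\{R_t\le e^{-1/\alpha}\}\le8t\overline\phi. \tag{12}$$

*Lower bound.* Fix $k,\ell\in\mathcal E$, abbreviate their divergences by $\phi^k$ and $\phi^\ell$, and assume that $\phi^k>0$. Let $Z$ be uniform on $\{z,y\}$. Consider two decisions, whose regrets at $(z,y)$ are $(1,0)$ and $(0,e^{1/\alpha})$. Each can be combined with either experiment, which gives four arms. For any policy,

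$$v_t=\tfrac12\mathsf E_z\min\{1,e^{1/\alpha}R_t\}.$$

Since $\min\{1,x\}\le x^\alpha$, myopic decisions with experiment $k$ have total risk at most $\frac e2\sum_{t\ge0}(1-\phi^k)^t=e/(2\phi^k)$. Myopic decisions with experiment $\ell$ form a greedy policy. By (12), its risk tends, as $T\to\infty$, to at least

$$\tfrac12\sum_{t\ge0}(1-8t\phi^\ell)^+\ge\frac1{32\phi^\ell}.$$

Hence $\Gamma\ge\phi^k/(16e\phi^\ell)$, and $16e<44$.

*Upper bound.* Assume that $\chi=\chi(\mathcal E)<\infty$, and let $A=\lceil64n\chi\ln(8en^{3/2})\rceil$. We verify $\mathrm S(A,9)$. Fix $s$. For each ordered pair $z\ne y$, define

$$\alpha(z,y)=\sup\Big\{\alpha\in(0,\tfrac12]:\ \inf_\ell\phi_\alpha^\ell(z,y)\le\frac1{64n\chi s}\Big\},\qquad c(z,y)=e^{-1/\alpha(z,y)}.$$

Both are zero if the set is empty. We call the pair *far* if $\alpha(z,y)<1/2$.

Applying (12) along values of $\alpha$ in the above set that approach its supremum, we obtain, under any policy,

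$$\Pr\nolimits_z\{R_s<c(z,y)\}\le\frac1{8n}. \tag{13}$$

This is trivial when $c(z,y)=0$. For a far pair and $\alpha\in(\alpha(z,y),1/2]$, (11) gives

$$\Pr\nolimits_z\{R_{As}>e^{-1/\alpha}/n\}\le e\sqrt n\,e^{-A/(64n\chi)}\le\frac1{8n}.$$

Letting $\alpha$ decrease to $\alpha(z,y)$, we obtain

$$\Pr\nolimits_z\{R_{As}>c(z,y)/n\}\le\frac1{8n}. \tag{14}$$

Given its input history, the simulator selects the first state $w$ such that $p_w>0$ and $p_y\le c(w,y)p_w/n$ for every far pair $(w,y)$. It draws $h$ from the law $Q_w$ of the competing policy's history. It outputs $h$ if $p_y(h)\ge c(w,y)p_w(h)$ for every $y\ne w$. If either step fails, it abstains. By (14), the true state qualifies in the first step with probability at least $7/8$. Together with (13), this bounds the abstention probability by $1/4$.

Let $z$ be the true state. If $w=z$ or the pair $(w,z)$ is not far, the accepted part of $Q_w$ is at most $e^2Q_z$. These choices of $w$ together contribute at most $e^2Q_z$ to the output law.

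If $(w,z)$ is far, a change of measure shows that $w$ is selected with probability at most $c(w,z)/n$. When $c(w,z)=0$, it contributes nothing. Otherwise, the accepted part of $Q_w$ is at most $Q_z/c(w,z)$, so it contributes at most $Q_z/n$. The output law is therefore at most $(e^2+1)Q_z\le9Q_z$, and Theorem 2.1 applies.

*Dependence on $n$.* Let one experiment report a uniformly chosen state other than $Z$. Let a second experiment report $Z$ with probability $1/(n-1)$, and nothing otherwise. For both, $\phi_\alpha(z,y)=1/(n-1)$ whenever $z\ne y$, so $\chi=1$.

Take a uniform prior and decisions $a\in\Theta$ with regret $\mathbb 1\{a=Z\}$. With the first experiment, the total risk is $1/n$. With the second, the risk of myopic decisions tends to $\frac1n\sum_{t\ge0}(1-\frac1{n-1})^t=(n-1)/n$. ∎

## Appendix B: Proof of Lemma 3.3

We use a tournament of tests in the manner of [18], [19], and give the details because the arms are chosen adaptively.

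Let $a$, $b$, and $c$ be the square roots of three positive densities. In this paragraph, $\|\cdot\|_2$ is the $L^2$ norm. Define $\psi=(a+2b)/(2a+b)$, so that $\psi-1=(b-a)/(2a+b)$. Then

$$\int a^2(\psi-1)=\frac13\int a(b-a)-\frac13\int\frac{a(a-b)^2}{2a+b}\le-\frac16\|a-b\|_2^2.$$

We also have $\psi-1\le1$ and $|a(\psi-1)|\le|a-b|/2$. Writing $c^2=a^2+2a(c-a)+(c-a)^2$, we obtain

$$\begin{aligned}\int c^2\psi&\le1-\tfrac16\|a-b\|_2^2+\|c-a\|_2\|a-b\|_2+\|c-a\|_2^2\\&\le1-\tfrac1{12}\|a-b\|_2^2+4\|c-a\|_2^2.\end{aligned} \tag{15}$$

Let $N=As$ and $\delta^2=d/(N\Lambda)$. Let $\mathcal N$ be a maximal $\delta$-separated subset of $\Theta$, which is finite because $\Theta$ is bounded. For $w,y\in\mathcal N$, we say that $y$ *beats* $w$ if

$$\prod_{t=1}^N\frac{\sqrt{f_{J_t}(X_t|w)}+2\sqrt{f_{J_t}(X_t|y)}}{2\sqrt{f_{J_t}(X_t|w)}+\sqrt{f_{J_t}(X_t|y)}}\ge1.$$

Each point beats itself, and in every pair at least one point beats the other. Let $D(w)$ be the largest distance from $w$ to a point that beats it, and let $\hat Z$ minimize $D$ over $\mathcal N$. This estimator never abstains.

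Fix the true value $z$, and choose $w\in\mathcal N$ with $\|w-z\|\le\delta$. We have $\|\hat Z-w\|\le\max\{D(\hat Z),D(w)\}=D(w)$, so

$$\|\hat Z-z\|^2\le2D(w)^2+2\delta^2. \tag{16}$$

We apply (15) conditionally in each period, using Assumption 3.1(a) and (7). By Markov's inequality,

$$\Pr\nolimits_z\{y\text{ beats }w\}\le\exp\big(4d-N\lambda\|y-w\|^2/12\big).$$

At most $(2j+3)^d$ points of $\mathcal N$ satisfy $j\delta\le\|y-w\|<(j+1)\delta$, and $N\lambda\delta^2=d/\kappa$. Therefore,

$$\begin{aligned}\mathsf E_z\big[e^{N\lambda D(w)^2/24}\big]&\le e^{4d}\sum_{y\in\mathcal N}e^{-N\lambda\|y-w\|^2/24}\\&\le e^{4d}\Big(\sum_{j\ge0}(2j+3)e^{-j^2/(24\kappa)}\Big)^d.\end{aligned}$$

For $j\ge1$, the $j$th term of the last sum is at most $5\int_{(j-1)^2}^{j^2}e^{-u/(24\kappa)}du$. The sum is thus at most $3+120\kappa\le e^5\kappa$, and the expectation is at most $e^{d(9+\ln\kappa)}$. Jensen's inequality gives

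$$\mathsf E_z\left[\exp\left(\frac{N\lambda D(w)^2}{24d(9+\ln\kappa)}\right)\right]\le e.$$

By the choice of $A$, the coefficient of $D(w)^2$ is at least $64\Lambda s$. Also, $64\Lambda s\delta^2=64d/A\le1$. Combining these facts with (16) proves (8). ∎

## Appendix C: Proof of Corollary 4.2

We regard a rule for selecting a vector from the tuple as an arm, and the tuple together with the reward as its observation. Let $\mathcal L_0$ consist of the rules $w(y)$, $y\in\Re^d$. The rules used by any given competing policy can be indexed by its histories and random seeds, so they fit our formulation.

If the selected vector is $w$ and the error is $\xi$, Assumption 3.1(b) holds with $S=\xi w$, $M=\|w\|^2/2$, and $\Lambda=R^2$. Note that (10) implies $\kappa\ge1$. It remains to verify (8), which we do for $A=\lceil256\,d\kappa\ln(1+64\kappa)\rceil$.

Let $N=As$, and let $w^1,\ldots,w^N$ be the vectors selected by a policy confined to $\mathcal L_0$. Define $V=\sum_tw^t(w^t)'$ and $c=\lambda N/4$. Let $\mathcal G$ be the event that $V\succeq cI$ and $\operatorname{tr}V\le16NR^2$. On $\mathcal G$, let $\hat Z$ be the least squares estimate. Otherwise, the estimator abstains.

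The trace condition fails with probability at most $1/16$. For a unit vector $v$, the variables

$$Y_t=R^{-2}(v'w^t)^2\,\mathbb 1\{\|w^t\|\le R\}$$

lie in $[0,1]$ and have conditional means at least $1/\kappa$. Since $e^{-Y}\le1-(1-1/e)Y$ on $[0,1]$, we have $\Pr_z\{\sum_tY_t\le N/(2\kappa)\}\le e^{-N/(8\kappa)}$.

We apply this to a $1/(8\kappa)$-net of the unit sphere with at most $(1+16\kappa)^d$ points. Moving $v$ to its nearest net point changes $R^2\sum_tY_t$ by at most $\lambda N/4$. Hence $V\succeq cI$ fails with probability at most $(1+16\kappa)^de^{-N/(8\kappa)}\le1/16$. This proves the first part of (8).

Let $\xi_t$ be the errors, and let $U=\sum_t\xi_tw^t$. For each $\theta\in\Re^d$, the variable $\exp(\theta'U-\theta'V\theta/2)$ has mean one. Averaging over $\theta\sim N(0,I/c)$, as in the method of mixtures [20], gives

$$\mathsf E_z\Big[\det(I+V/c)^{-1/2}\exp\big(\tfrac12U'(V+cI)^{-1}U\big)\Big]=1.$$

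On $\mathcal G$, we have $U=V(\hat Z-z)$, $V+cI\preceq2V$, and $\det(I+V/c)\le(1+64\kappa)^d$. Therefore,

$$\mathsf E_z\big[e^{\lambda N\|\hat Z-z\|^2/16};\ \mathcal G\big]\le e^{q},\qquad q=\tfrac d2\ln(1+64\kappa)\ge1.$$

By Jensen's inequality, dividing the exponent on the left by $q$ gives an expectation of at most $e$. Our choice of $A$ ensures that $\lambda N/(16q)\ge32R^2s$. This proves (8), and the result follows from Lemma 3.2 and Theorem 2.1. ∎
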